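\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,cite}
\usepackage[margin=27mm]{geometry}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sn}{sn}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent Proof.}{\hspace{\fill}$\Box$\medskip}

\begin{document}

\title{\bf Stationarity of Markov-Dubins Paths on Surfaces:\\
A Sharp Length Bound and a Rigidity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\noindent\sf The Markov-Dubins problem asks for a shortest curve, with
curvature bounded by $a>0$, between two oriented points.  Kaya showed that in
the plane every path of type $CSC$ (a sharpest turn, a straight segment and
another sharpest turn) is stationary, i.e., satisfies the Pontryagin maximum
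principle, whether or not it is shortest.  We study how far this result extends
to oriented Riemannian surfaces.  Given bounds on the Gaussian curvature $K$, we
find the optimal length of the turns up to which stationarity is guaranteed.  We
then prove that the unrestricted statement is rigid, for each single value of
$a$.  On a plane deformed in a compact set, on a torus, and on a sphere which has
$K\ge-a^2$ or has no nontrivial orientation-preserving isometry, all $CSC$ paths
are stationary if and only if $K$ is constant.  Otherwise stationarity already
fails within one full turn.  On closed surfaces of higher genus, all $CSC$ paths
are stationary if and only if $K$ is constant or the curves of geodesic curvature
$a$ have no conjugate points.  The proof identifies the switching function with a
support function in affine geometry.  It also shows that a closed oriented
surface, other than a torus, has constant curvature if its curves of geodesic
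curvature $a$ are all closed with the same least period.}
\end{abstract}

\begin{verse} {\bf Key words.} {\sf Markov-Dubins path, Bounded curvature,
Optimal control, Switching function, Riemannian surface, Rigidity, Affine
curvature.}
\end{verse}

\begin{verse} {\bf AMS subject classifications.} {\sf Primary 49K15, 53C24\ \
Secondary 53A15, 52A40}
\end{verse}

\section{Introduction}

In 1957, Dubins~\cite{Dubins} solved Markov's problem of joining two oriented
points in the plane by a shortest curve whose curvature does not exceed $a>0$.
With $C$ standing for an arc of curvature $a$ and $S$ for a straight segment,
the answer is a path of type $CSC$ or $CCC$, some of whose arcs may be missing.
Proofs by optimal control theory were given later by Boissonnat, C\'er\'ezo and
Leblond~\cite{BCL} and by Sussmann and Tang~\cite{SusTan}.

Kaya~\cite[Theorem~2]{Kaya2017} added a result in the converse direction.  It
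says, in particular, that every planar path of type $CSC$ is {\em stationary}:
multipliers can be found with which the path satisfies the Pontryagin maximum
principle.  Thus a $CSC$ path returned by a switching-time computation needs no
further first-order test.  This is more than a count of parameters.  The straight
segment fixes the multipliers up to scale, and the switching function must then
have the correct sign along the whole of both turns.  The result is extended to
interpolating curves in~\cite{Kaya2019}.

The problem makes equal sense on a Riemannian surface, where $S$ is a geodesic
segment and $C$ an arc of geodesic curvature $\pm a$.  Surfaces of constant
Gaussian curvature were studied by Monroy-P\'erez~\cite{Monroy}, and the round
sphere more recently in~\cite{Darbha,Kumar}.  There the switching function obeys
an autonomous equation, so phase portraits are available and the planar proof of
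stationarity of $CSC$ paths carries over.  Chitour and Sigalotti
\cite{ChiSig,SigChi} treated variable curvature, with an emphasis on
controllability.  To our knowledge, it has not been determined on which surfaces
the stationarity result holds.

We prove two theorems on this question.  The first (Theorem~\ref{thm:length})
says how much of the result survives on every surface.  If the Gaussian curvature
$K$ satisfies $0<k_0\le a^2+K\le k_1$, then a $CSC$ path is stationary as long as
each of its turns has length at most
\[
\frac{\pi}{\sqrt{k_1}}+\frac{2}{\sqrt{k_0}}\,\arcsin\sqrt{\frac{k_0}{k_1}}\,.
\]
There is a similar formula for $k_0\le0<k_1$.  For $k_0<k_1$ we construct
surfaces showing that this length cannot be increased.  They are complete when
$k_0<a^2$.

One might expect that on some specially chosen surfaces of variable curvature no
restriction on the turns is needed.  This is so if the curves of geodesic
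curvature $a$ have no conjugate points, for example if $K\le-a^2$.  Our main
result (Theorem~\ref{thm:rigidity}) is that nothing else can happen, for any
given $a>0$, in the following classes: planes deformed in a compact set, closed
oriented surfaces of positive genus, spheres with $K\ge-a^2$, and spheres without
nontrivial orientation-preserving isometries.  No closeness to a model surface is
assumed.  In particular, a single hill on a plain destroys the stationarity
result for every turning radius, and the round sphere is the only smooth closed
convex surface on which it holds.  Among closed oriented surfaces, we leave open
only the spheres which have both a rotational symmetry and a point where
$K<-a^2$.

In place of the phase portrait we use the plane curve whose affine curvature is
the value of $a^2+K$ along a turn.  Stationarity becomes convexity of this curve.
If there are conjugate points, convexity forces all these curves to close, with
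the same affine length.  We then compare inequalities that hold for each curve
with identities that hold on average.  This last step follows the pattern of the
rigidity theorems of Hopf~\cite{Hopf} and Green~\cite{Green} for geodesics; see
Bialy~\cite{Bialy} for a magnetic version of the former.  One of our two
inequalities is classical~\cite{Blaschke}.  We have not met the other
(Lemma~\ref{lem:ovals}(b)) elsewhere, although proving such inequalities by the
affine normal flow is an established method~\cite{SapTan,Andrews}.

Curves of geodesic curvature $a$ are also the trajectories of a charge in a
constant magnetic field.  The closest rigidity results concern Zoll magnetic
systems, whose trajectories all close~\cite{AssLan,AssBen}.  Asselle and
Benedetti~\cite[Theorem~1.9]{AssBen} deduce constant curvature from the Zoll
property along a sequence $a\to\infty$.  At a single energy, and with a variable
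field allowed, there are many nontrivial Zoll systems~\cite{ABB,BohPat}.  Our
hypothesis involves one value of $a$ and does not assume that any trajectory
closes.  As a by-product we obtain that, on a closed oriented surface other than
the torus, one value of $a$ suffices for rigidity if the trajectories close with
equal least periods (Corollary~\ref{cor:iso}).

Section~\ref{sec:problem} states the control problem, and
Section~\ref{sec:switch} reduces stationarity to a scalar equation and interprets
it geometrically.  The two theorems are proved in Sections~\ref{sec:short}
and~\ref{sec:all}.  Section~\ref{sec:examples} gives examples, and
Section~\ref{sec:conclusion} lists the remaining questions.

\section{Markov-Dubins Problem on a Surface} \label{sec:problem}

Throughout, $a>0$ is fixed and $M$ is a smooth, connected, oriented Riemannian
surface with Gaussian curvature $K$.  The words {\em sphere} and {\em torus} refer
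to the topology only.  An oriented point is an element of the unit tangent bundle
$SM$, and functions on $M$ are also regarded as functions on $SM$.  Let $X$
generate the geodesic flow on $SM$, let $V$ generate counter-clockwise rotation
of unit vectors, and put $Y:=[V,X]$.  These three fields form a frame, with
\begin{equation} \label{brackets}
[V,X]=Y\,,\qquad [V,Y]=-X\,,\qquad [X,Y]=K\,V\,.
\end{equation}
A unit-speed curve $\gamma$ has signed geodesic curvature $u$ exactly when
$q=(\gamma,\dot\gamma)$ satisfies $\dot q=X+uV$.  The Markov-Dubins problem is
therefore the time-optimal control problem
\[
\mbox{(P)}\left\{\begin{array}{rl}
\min &\ t_f \\[1mm]
\mbox{s.t.} &\ \dot q(t)=X(q(t))+u(t)\,V(q(t))\,,\quad q(0)=q_0\,,\ \
q(t_f)=q_f\,,\\[1mm]
&\ |u(t)|\le a\,,\ \mbox{ for a.e. } t\in[0,t_f]\,.
\end{array}\right.
\]
A {\em $CSC$ path} consists of three arcs of positive length.  On the middle arc
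$u=0$, and on each of the other two, the {\em turns}, $u$ is constant and equal
to $a$ or $-a$.  The path is called {\em stationary} if it satisfies the maximum
principle for Problem~(P) with its own endpoints.  We write
\[
k:=a^2+K\,,\qquad F:=X+aV\,.
\]

\section{The Switching Function} \label{sec:switch}

\subsection{Bang and singular arcs}

Let $\lambda_1,\lambda_2,\lambda_3$ be the values of the adjoint covector on
$X,Y,V$.  With the sign convention of~\cite{Kaya2017}, the maximum
principle~\cite{AgrSac} requires a constant $\lambda_0\ge0$ and Lipschitz
functions $\lambda_1,\lambda_2,\lambda_3$, the four never vanishing together,
such that almost everywhere
\begin{eqnarray}
&& \dot\lambda_1=u\,\lambda_2\,,\qquad
\dot\lambda_2=K\lambda_3-u\,\lambda_1\,,\qquad
\dot\lambda_3=-\lambda_2\,, \label{adjoint}\\[1mm]
&& u\in\argmin_{|v|\le a}\lambda_3\,v\,,\qquad
\lambda_0+\lambda_1+u\,\lambda_3=0\,. \label{minimum}
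\end{eqnarray}
The function $\lambda_3$ is the {\em switching function}.

\begin{lemma}[Test for Stationarity] \label{lem:test}
A $CSC$ path $\gamma$ is stationary if and only if, on each of its two turns, the
solution of
\begin{equation} \label{weq}
\ddot w+k(\gamma(t))\,w=1\,,\qquad w(s)=\dot w(s)=0\,,
\end{equation}
is nonnegative, where $s$ is the time at which that turn meets the geodesic
segment.
\end{lemma}
\begin{proof}
Suppose that $\gamma$ is stationary.  On the geodesic segment,
\eqref{adjoint}--\eqref{minimum} give $\lambda_3=\lambda_2=0$ and
$\lambda_1=-\lambda_0$.  Hence $\lambda_0>0$, and we may take $\lambda_0=1$.  On
a turn, the same equations give $\ddot\lambda_3+k\lambda_3=-u$.  So
$w=-\lambda_3/u$ solves \eqref{weq}, and the minimum condition says that
$w\ge0$.

Conversely, take $\lambda_0=1$.  Let $(\lambda_1,\lambda_2,\lambda_3)$ equal
$(-1,0,0)$ on the geodesic segment and $(a^2w-1,\,u\dot w,\,-uw)$ on the turns.
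These functions are Lipschitz, and they satisfy \eqref{adjoint}--\eqref{minimum}
when $w\ge0$.
\end{proof}

\begin{remark} \label{rem:test} \rm
The test is unaffected by reversing the path, and a sufficiently short turn
always passes it.  If $K$ is constant, then $w(t)=2\sn_k^2((t-s)/2)\ge0$.  Here
and below, for a constant $\kappa$, we denote by $\sn_\kappa$ the solution of
$\ddot y+\kappa y=0$ with $y(0)=0$ and $\dot y(0)=1$.  The case $K=0$ is the
$CSC$ part of \cite[Theorem~2]{Kaya2017}.  We do not consider type $CCC$, for
which the lengths must be restricted even in the plane: the proof
in~\cite{Kaya2017} uses that the middle arc is longer than $\pi/a$.
\end{remark}

\subsection{Affine development of a circle}

Let $M$ be complete.  By a {\em circle} we mean a unit-speed curve
$\gamma:\dR\to M$ of geodesic curvature $a$, which need not be closed.  Circles
are the projections of the orbits of the flow $\varphi_t$ of $F$.  Every turn is
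an arc of a circle, traversed forwards or backwards.  The {\em Jacobi equation}
of a circle is
\begin{equation} \label{jacobi}
\ddot y+k(\gamma(t))\,y=0\,.
\end{equation}
The circle has {\em conjugate points} if a nonzero solution vanishes twice.  An
arc is {\em less than a full turn} if no nonzero solution has three zeros on it.
In the Euclidean plane, this means that the arc is shorter than $2\pi/a$.

Define the {\em development} $c:\dR\to\dR^2$ of the circle by
\[
\dddot c=-k\,\dot c\,,\qquad c(0)=(0,0)\,,\quad \dot c(0)=(1,0)\,,\quad
\ddot c(0)=(0,1)\,.
\]
Then $\det(\dot c,\ddot c)=1$.  In the language of affine
geometry~\cite{Blaschke}, $t$ is the affine arc length of $c$ and $k$ is its
affine curvature.  The direction angle $\vartheta$ of $\dot c$ satisfies
$\dot\vartheta=|\dot c|^{-2}>0$.  So, in terms of the radius of curvature
$R=|dc/d\vartheta|$,
\begin{equation} \label{afflength}
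dt=R^{2/3}\,d\vartheta\,.
\end{equation}
The solutions of \eqref{jacobi} are the linear combinations of the components of
$\dot c$.  Hence $\vartheta$ increases by $\pi$ between consecutive zeros, and an
arc is less than a full turn exactly when $\vartheta$ increases along it by less
than $2\pi$.

\begin{lemma}[Switching Function as a Support Function] \label{lem:support}
The solution of \eqref{weq} along a circle is
\begin{equation} \label{support}
w_s(t)=\det\big(\dot c(t),\,c(s)-c(t)\big)
=\int_s^t\det\big(\dot c(r),\dot c(t)\big)\,dr\,.
\end{equation}
Thus $w_s(t)\ge0$ if and only if $c(s)$ lies on, or to the left of, the tangent
to $c$ at $c(t)$.  This holds for all $s$ and $t$ if the circle has no conjugate
points.
\end{lemma}
\begin{proof}
Differentiating the first expression gives $\dot w_s=\det(\ddot c,\,c(s)-c)$ and
$\ddot w_s=-kw_s+1$, so it solves \eqref{weq}.  Without conjugate points,
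$|\vartheta(t)-\vartheta(r)|<\pi$, so the integrand has the sign of $t-r$.
\end{proof}

\section{Stationarity of $CSC$ Paths with Short Turns} \label{sec:short}

In this section $M$ need not be complete.  Let $K_0\le K_1$ be real numbers, put
$k_i:=a^2+K_i$, and suppose that $k_1>0$.  Let $\sigma$ be the least positive
solution of $\sn_{k_0}(\sigma)=1/\sqrt{k_1}$, and define
\begin{equation} \label{ell}
\ell:=\frac{\pi}{\sqrt{k_1}}+2\,\sigma\,.
\end{equation}
Note that $\sn_{k_0}$ is increasing on $[0,\sigma]$ and nonnegative on
$[0,2\sigma]$.

\begin{theorem}[Optimal Length of the Turns] \label{thm:length} \
\begin{itemize}
\item[(a)] If $K_0\le K\le K_1$, then every $CSC$ path whose turns have length at
most $\ell$ is stationary.
\item[(b)] If $K_0<K_1$ and $\ell'>\ell$, then some surface with
$K_0\le K\le K_1$ carries a non-stationary $CSC$ path whose turns are shorter
than $\ell'$.  If $K_0<0$, the surface can be taken to be complete.
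\end{itemize}
\end{theorem}
\begin{proof}
Given $t_*>0$, put $t_1:=t_*-\pi/\sqrt{k_1}$ and define
\[
\big(k_*(t),\,G(t)\big):=\left\{\begin{array}{ll}
\big(k_0,\ -\sn_{k_0}(t_1-t)\big)\,, & \mbox{if } t<t_1\,,\\[1mm]
\big(k_1,\ \sn_{k_1}(t-t_1)\big)\,, & \mbox{if } t\ge t_1\,.
\end{array}\right.
\]
Then $G$ is a $C^1$ solution of $\ddot G+k_*G=0$ with $G(t_*)=0$ and
$\dot G(t_*)=-1$.  If $w$ solves \eqref{weq} with $s=0$, integration by parts
gives
\begin{equation} \label{green}
w(t_*)=\int_0^{t_*}G\,dt+\int_0^{t_*}(k_*-k)\,G\,w\,dt\,.
\end{equation}
The first integral is positive if $t_1\le0$.  If $t_1>0$, then
\begin{equation} \label{intG}
\int_0^{t_*}G\,dt=\frac{2}{k_1}-2\sn_{k_0}^2(t_1/2)\,.
\end{equation}

(a) Parameterize a turn from its junction with the geodesic segment, and suppose
that $w$ takes a negative value on it.  Then $w$ has a first positive zero
$t_*<\ell$, and $w>0$ on $(0,t_*)$.  Since $t_1<2\sigma$, the first integral in
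\eqref{green} is positive and $(k_*-k)\,G\ge0$ on $[0,t_*]$.  So $w(t_*)>0$, a
contradiction.  Now apply Lemma~\ref{lem:test}.

(b) As $k_0<k_1$, the derivative of $\sn_{k_0}$ at $\sigma$ is positive.  Hence
\eqref{intG} is negative for any $t_*\in(\ell,\ell')$ close enough to $\ell$.  By
\eqref{green}, $w(t_*)<0$ if $k=k_*$ along the turn.  The same is then true if
$k$ is close to $k_*$ in $L^1(0,t_*)$.  It suffices to find such a turn, since we
may precede it by a short turn and a short geodesic segment.

Choose a smooth $\tilde k:\dR\to[k_0,k_1]$ close to $k_*$ in $L^1(0,t_*)$.  Let
$J(t,r)$ solve $J_{rr}+(\tilde k(t)-a^2)J=0$ with $J(t,0)=1$ and $J_r(t,0)=-a$.
Near the line $r=0$, the metric $J^2dt^2+dr^2$ has curvature $\tilde k(t)-a^2$,
and that line has geodesic curvature $a$.  This gives the required turn.

For a complete example when $K_0<0$, take the metric $J(r)^2dx^2+dr^2$, where
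$J''+K(r)J=0$, $J(0)=1$ and $J'(0)=0$.  Here $K(r)$ is smooth and monotone, and
equals $K_1$ for $r\ge0$ and $K_0$ for $r\le-\varepsilon$.  If $K_1>0$, take $x$
modulo $2\pi/\sqrt{K_1}$ and close the part $r\ge0$ as a round hemisphere.  For
small $\varepsilon$, $J$ is bounded away from zero on $r\le0$, so the surface is
complete.  Consider the circle which enters $r>0$ at a right angle at time $t_1$.
In constant curvature, a circle which crosses a geodesic at a right angle meets
it next after time $\pi/\sqrt{k}$ if $k>0$, and never again if $k\le0$.  When
$k_0>0$ we have $2\sigma<\pi/\sqrt{k_0}$, so we may assume that
$t_1<\pi/\sqrt{k_0}$.  Therefore, along this circle, $k\to k_*$ in $L^1(0,t_*)$
as $\varepsilon\to0$.
\end{proof}

\begin{remark} \rm
As $K_0\to-\infty$, one has $\sigma\to0$.  So on complete surfaces with $K\le0$,
turns of length up to $\pi/a$ always pass the test, and no larger length has this
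property.  For $-a^2\le K\le0$, the optimal length is $(\pi+2)/a$.
\end{remark}

\section{Stationarity of All $CSC$ Paths} \label{sec:all}

From now on $M$ is complete.  We study the following weak form of the planar
result.
\begin{itemize}
\item[(St)] Every $CSC$ path, each of whose turns is less than a full turn, is
stationary.
\end{itemize}
An {\em oval} is a smooth simple closed plane curve of positive curvature,
parameterized periodically by affine arc length.  Its {\em affine length} is its
least period.

\subsection{Closed developments}

\begin{lemma}[Closing of a Development] \label{lem:closing}
Under {\em (St)}, the development of any circle with conjugate points is an oval.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:test}, Remark~\ref{rem:test} and continuity,
\begin{equation} \label{convex}
w_s(t)\ge0\quad\mbox{whenever}\quad|\vartheta(t)-\vartheta(s)|\le2\pi\,.
\end{equation}
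The range of $\vartheta$ is an open interval of length greater than $\pi$.
Suppose that it has a finite supremum $\vartheta_+$.  Choose $t_0$ with
$\pi<\vartheta_+-\vartheta(t_0)<2\pi$.  By \eqref{convex} and
Lemma~\ref{lem:support}, the arc $c([t_0,\infty))$ lies in the closed left
half-plane of each of its tangents.  Since it turns by more than $\pi$, three of
these half-planes have a bounded intersection.  The arc is therefore bounded.
Each of its coordinates has at most three intervals of monotonicity, so its
length $\int R\,d\vartheta$ is finite.  By H\"older's inequality,
$\int R^{2/3}d\vartheta$ is finite too.  This contradicts \eqref{afflength},
because $t$ ranges over $[t_0,\infty)$.  The infimum is treated in the same way,
so the range of $\vartheta$ is $\dR$.

Now let $\vartheta(t)=\vartheta(s)+2\pi$.  The tangents at $c(s)$ and $c(t)$ have
the same direction.  Since both $w_s(t)\ge0$ and $w_t(s)\ge0$, they coincide.  So
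the Euclidean support function of $c$ is $2\pi$-periodic in $\vartheta$.  This
function and its derivative determine the point of contact, so $c$ and $R$ are
$2\pi$-periodic in $\vartheta$ as well.  By \eqref{afflength}, $c$ is an oval.
\end{proof}

To compare different circles we linearize the flow.  From \eqref{brackets},
\begin{equation} \label{Fbrackets}
[F,V]=-Y\,,\qquad [F,Y]=kV-aF\,,\qquad [V,Y]=aV-F\,.
\end{equation}
If $\xi$ is tangent to $SM$ and $d\varphi_t(\xi)=x(t)F+y(t)Y+z(t)V$, it follows
that
\begin{equation} \label{linear}
\dot x=a\,y\,,\qquad \dot y=z\,,\qquad \dot z=-k\,y\,.
\end{equation}
As $a\ne0$, all solutions of \eqref{linear} along an orbit have period $T$ if and
only if the development has period $T$.  The coframe $\alpha,\beta,\eta$ dual to
$F,Y,V$ satisfies
\begin{equation} \label{structure}
d\alpha=(a\alpha+\eta)\wedge\beta\,,\qquad d\beta=\alpha\wedge\eta\,,\qquad
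d(a\alpha+\eta)=-K\,\alpha\wedge\beta\,.
\end{equation}
Here $\alpha\wedge\beta$ is the pull-back of the area form of $M$.  The Liouville
measure $|\alpha\wedge\beta\wedge\eta|$ is preserved by the flows of $F$ and $V$.

\begin{lemma}[Common Affine Length] \label{lem:common}
If {\em (St)} holds and some circle has conjugate points, then
\begin{itemize}
\item[{\em (O)}] the developments of all circles are ovals with the same affine
length $T$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $U\subset SM$ be the set of initial states of circles with conjugate points.
It is open, since it is defined by $\vartheta$ increasing by more than $\pi$ on
some compact interval.  For $q\in U$, the development is an oval by
Lemma~\ref{lem:closing}.  Its affine length $T(q)$ solves
$\vartheta(T)-\vartheta(0)=2\pi$, and so it is smooth in $q$.  Define
$P(q):=\varphi_{T(q)}(q)$ on $U$.  Periodicity of the solutions of \eqref{linear}
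gives
\[
P^*\alpha=\alpha+dT\,,\qquad P^*\beta=\beta\,,\qquad P^*\eta=\eta\,.
\]
Pulling back the first two equations in \eqref{structure}, we obtain
$a\,dT\wedge\beta=0$ and $dT\wedge\eta=0$.  Hence $dT=0$.

So $T$ is constant on a connected component $U_0$ of $U$.  By continuity, at any
limit point of $U_0$ the angle $\vartheta$ also increases by $2\pi$ in time $T$,
so that point is in $U$.  Thus $U_0$ is open and closed, and equals $SM$.
\end{proof}

\begin{remark}[The Return Isometry] \label{rem:isometry} \rm
Under (O), the map $P=\varphi_T$ preserves $X$, $Y$ and $V$, by \eqref{linear}.
Since it preserves $V$, it covers a diffeomorphism $I$ of $M$.  Since it
preserves $X$, we have $P=dI$ on $SM$.  So $I$ is an isometry, and it preserves
orientation because $dI$ commutes with rotation.  We do not yet know that $I$ is
the identity, i.e., that the circles themselves close after time $T$.
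\end{remark}

\subsection{Two inequalities for ovals}

For an oval with affine length $T$, affine curvature $k$ and enclosed area $A$,
define
\[
\mu:=\frac{T}{4\pi^2}\int_0^Tk\,dt\,,\qquad \nu:=\frac{8\pi^2A}{T^3}\,.
\]
Both are invariant under dilation.  If $k$ is constant, then the oval is an
ellipse, $k=4\pi^2/T^2$ and $\mu=\nu=1$.  We shall use two known results.
\begin{itemize}
\item Under the affine normal flow $\partial_\tau c=\ddot c$, where dots refer to
the current affine arc length, any oval evolves smoothly through ovals and
shrinks to a point.  Rescaled to a fixed area, it converges in $C^\infty$ to an
ellipse~\cite{Andrews}; see also~\cite{SapTan}.  Along the flow~\cite{SapTan},
\begin{equation} \label{evolution}
\partial_\tau A=-T\,,\qquad \partial_\tau(dt)=-\tfrac23\,k\,dt\,,\qquad
\partial_\tau k=\tfrac13\,\ddot k+\tfrac43\,k^2\,.
\end{equation}
\item If a plane convex body contains the origin in its interior, then the
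product of its area and the area of its polar body is at least
$27/4$~\cite{Mahler}.
\end{itemize}

\begin{lemma}[Affine Inequalities] \label{lem:ovals}
Consider an oval on which $k$ is not constant.
\begin{itemize}
\item[(a)] One has $\mu<1$.
\item[(b)] If $k\ge0$, then $\mu+\nu<2$.
\end{itemize}
\end{lemma}
\begin{proof}
Run the affine normal flow.  Dilating a solution only rescales $\tau$, so at any
one instant we may assume that $T=2\pi$.  Write $\langle\cdot\rangle$ for the
mean over $[0,2\pi]$ and $\|\cdot\|_2$ for the corresponding norm.  Then
$\mu=\langle k\rangle$.  Put $b:=k-\mu$ and $\delta:=\|b\|_2$.  By
\eqref{evolution}, $\partial_\tau T=-\frac23\int k\,dt$ and
$\partial_\tau\int k\,dt=\frac23\int k^2dt$, which give
\begin{equation} \label{munu}
\partial_\tau\mu=\tfrac23\,\delta^2\,,\qquad
\partial_\tau\nu=-2\,(1-\mu\nu)\,.
\end{equation}
Since $\mu$ tends to $1$, part (a) follows, and $D:=1-\mu\ge0$ along the flow.
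We prove (b) in three steps.

\smallskip
{\em Step 1: $D\le1/2$ along the flow.}  Initially, $\dot c$ traces a regular
star-shaped curve once around the origin.  This curve is convex, because
$\det(\ddot c,\dddot c)=k\ge0$, and it encloses the area $T/2$.  The boundary of
the polar body is traced by $\ddot c$ rotated through a right angle, so the polar
body has area $\frac12\int k\,dt$.  Mahler's inequality gives
$\mu\ge27/(4\pi^2)>1/2$.  By \eqref{munu}, this persists.

\smallskip
{\em Step 2: if $\delta>0$, then $\delta^2>3D^2$.}  Suppose that
$0<\delta^2\le3D^2$, so that $\delta\le\sqrt3/2$.  Every solution $y$ of
\eqref{jacobi}, scalar or $\dR^2$-valued, is a linear function of $\dot c$.  It
therefore has period $2\pi$ and mean zero.  Split it as $y=y_1+y_\perp$, where
$y_1$ contains the Fourier modes $n=\pm1$ and $y_\perp$ the modes $|n|\ge2$.  The
equation reads $\ddot y+\mu y=-by$, or
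\[
(n^2-\mu)\,\widehat y(n)=\widehat{by}(n)\,.
\]
Since $\mu\le1$, Parseval's identity and the Cauchy--Schwarz inequality give
\begin{equation} \label{fourier}
\|y_\perp\|_2\le\tfrac13\,\delta\,\|y\|_\infty\,,\qquad
\|y_\perp\|_\infty\le B\,\delta\,\|y\|_\infty\,,
\end{equation}
where
\[
B^2=2\sum_{n\ge2}\frac1{(n^2-1)^2}=\frac{\pi^2}{6}-\frac{11}{8}<\frac13\,.
\]
Thus $B\delta<1/2$.  In particular, $y\mapsto y_1$ is injective on the
two-dimensional space of scalar solutions, and so maps it onto the span of
$\cos t$ and $\sin t$.  Take the $\dR^2$-valued solution with
$y_1=(\cos t,\sin t)$.  By \eqref{fourier}, $\|y\|_\infty<2$.  Take the scalar
product of the equation with $y_1$ and average.  As $|y_1|=1$ and
$\langle b\rangle=0$, we get
\[
D=\langle b\,y\cdot y_1\rangle=\langle b\,y_\perp\cdot y_1\rangle
\le\delta\,\|y_\perp\|_2<\tfrac23\,\delta^2\le2D^2\le D\,,
\]
a contradiction.

\smallskip
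{\em Step 3.}  Whenever $\mu+\nu\ge2$, we have $1-\mu\nu\le1-\mu(2-\mu)=D^2$.  If
also $\delta>0$, then \eqref{munu} and Step~2 give
\[
\partial_\tau(\mu+\nu)\ge\tfrac23\,(\delta^2-3D^2)>0\,.
\]
Now $\delta>0$ initially, and $\delta>0$ whenever $\mu+\nu>2$.  So if
$\mu+\nu\ge2$ initially, then $\mu+\nu$ increases strictly for as long as the
flow exists.  This is impossible, since it tends to $2$.
\end{proof}

\subsection{Mean values}

Under (O), $A$, $\mu$ and $\nu$ are continuous functions of the initial state
$q\in SM$.  For closed $M$, a bar over a function denotes its mean with respect
to the Liouville measure.  Let $|M|$ be the area and $\chi(M)$ the Euler
characteristic.  The Gauss--Bonnet theorem and the invariance of the measure give
\begin{equation} \label{means}
\bar k=a^2+\frac{2\pi\chi(M)}{|M|}\,,\qquad
\bar\mu=\frac{T^2\,\bar k}{4\pi^2}\,.
\end{equation}

\begin{lemma}[Product of the Means] \label{lem:product}
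If $M$ is closed and {\em (O)} holds, then $\bar\mu\,\bar\nu=1$.  In particular,
$\bar k>0$.
\end{lemma}
\begin{proof}
On functions on $M$, the operator $X^2+Y^2$ is the Laplacian.  Choose
$h:M\to\dR$ with $(X^2+Y^2)h=k-\bar k$, and put $f:=Yh$.  The function
$h\circ I-h$ is harmonic, hence constant, so $f\circ P=f$.  Since $Vh=0$,
\eqref{brackets} gives $Vf=-Xh$ and $FVf=-X^2h-af$.  Therefore
\begin{equation} \label{fidentity}
Yf-af-FVf=k-\bar k\,.
\end{equation}

We first show that $\Phi:=\int_0^Tf\circ\varphi_t\,dt$ vanishes.  Use
\eqref{linear}, integrate by parts with all functions $T$-periodic, and apply
\eqref{fidentity}.  This gives
\[
d\Phi(\xi)=\int_0^T(x\,Ff+y\,Yf+z\,Vf)\,dt=\int_0^T(k-\bar k)\,y\,dt
=-\int_0^T\Big(\dot z+\frac{\bar k}{a}\,\dot x\Big)dt=0\,.
\]
So $\Phi$ is constant.  Its mean is $T\bar f$, which is zero because $f$ is odd
in the velocity.

It follows that $m:=\frac1T\int_0^Tt\,f\circ\varphi_t\,dt$ satisfies $Fm=f$ and
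$m\circ P=m$.  Put $\zeta:=Vm$.  By \eqref{Fbrackets}, $F\zeta=Vf-Ym$ and
\[
F^2\zeta=FVf-Yf-k\zeta+af\,.
\]
With \eqref{fidentity}, this becomes
\[
(F^2+k)(1+\zeta)=\bar k\,.
\]
Along an orbit, $w=\det(c,\dot c)$ is $T$-periodic, solves $\ddot w+kw=1$, and
has integral $2A$ over a period.  Since $\zeta$ is also $T$-periodic, integration
by parts gives
\[
\int_0^T(1+\zeta)\,dt=\int_0^T(1+\zeta)(\ddot w+kw)\,dt
=\bar k\int_0^Tw\,dt=2\,\bar k\,A\,.
\]
The mean of $\zeta=Vm$ over $SM$ is zero.  Averaging, we obtain
$T=2\bar k\bar A$, which by \eqref{means} is the assertion.
\end{proof}

Next let $M$ be closed, and suppose that the flow is periodic, with $T$ the least
positive time for which $\varphi_T$ is the identity.  The orbits then form a
Seifert fibration of $SM$ over a closed oriented $2$-orbifold $N$, and the
regular orbits have least period $T$.  Let $e$ be the Euler number of this
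fibration and $\chi(N)$ the orbifold Euler characteristic.  We use the following
standard facts; see~\cite[\S\S2--3]{Scott} for the topology.
\begin{itemize}
\item The bundle of tangent directions of $N$ has Euler number $\pm\chi(N)$.
Passing to a fibrewise $j$-fold cover divides the Euler number by $j$.
\item If $\omega$ is an invariant $1$-form with $\omega(F)=1/T$, then
$|e|=|\int_{SM}\omega\wedge d\omega|$.
\item If $\pi_1(SM)$ is finite, then $0<\chi(N)\le2$.
\item A closed $3$-manifold which is not covered by $S^3$, $S^2\times\dR$ or the
$3$-torus has at most one Seifert fibration, up to isomorphism.  So
$|e|=|\chi(M)|$ if $M$ has genus at least two.
\end{itemize}
Part (b) of the next lemma is a relation between action and volume, of the kind
known for Zoll magnetic systems~\cite{BenKan}.

\begin{lemma}[Periodic Flows] \label{lem:periodic}
Suppose that $M$ is closed, $\chi(M)\ne0$, and the flow is periodic with least
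period $T$.
\begin{itemize}
\item[(a)] All developments have period $T$, and their tangents make the same
number $j\ge1$ of revolutions in that time.  Moreover, $|\chi(N)|=j\,|e|$.
\item[(b)] If $j=1$, then {\em (O)} holds and $\bar\mu\,|e|=|\chi(M)|$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The first statement follows from \eqref{linear} and continuity.  Map $q\in SM$
to the direction of the projection of $V(q)$ to $N$.  Along the orbit of $q$,
this is the direction of $d\varphi_{-t}V(\varphi_tq)$ modulo $F$.  The solution
of \eqref{jacobi} with $y(t)=0$ and $\dot y(t)=1$ is
$r\mapsto\det(\dot c(t),\dot c(r))$.  By \eqref{linear}, the vector in question
is therefore
\[
\det\big(\dot c(t),\dot c(0)\big)\,Y+\det\big(\dot c(t),\ddot c(0)\big)\,V
\pmod F\,.
\]
This is an invertible linear image of $\dot c(t)$, so it revolves monotonically
$j$ times.  Hence $SM$ is a fibrewise $j$-fold cover of the bundle of tangent
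directions of $N$.

(b) A closed curve of positive curvature whose tangent revolves once is an oval.
So (O) holds, and $\bar k>0$ by Lemma~\ref{lem:product}.  Choose a $1$-form
$\psi$ on $M$ whose pull-back satisfies $d\psi=(K-\bar K)\,\alpha\wedge\beta$,
and put
\[
\omega_0:=\bar K\alpha+a\,(a\alpha+\eta+\psi)\,.
\]
By \eqref{structure}, $d\omega_0=\bar K\,\eta\wedge\beta$.  This form has $F$ in
its kernel, and so it is invariant.  The form
$\omega_1:=\frac1T\int_0^T\varphi_t^*\omega_0\,dt$ is invariant too, and
$d\omega_1=d\omega_0$.  By Cartan's formula, $\omega_1(F)$ is constant.  The
constant is the mean of $\omega_0(F)=\bar k+a\psi(F)$, namely $\bar k$.  Taking
$\omega=\omega_1/(\bar kT)$, we find
\[
|e|=\frac{\bar k\,|\bar K|\cdot2\pi|M|}{(\bar kT)^2}
=\frac{4\pi^2|\chi(M)|}{\bar k\,T^2}\,,
\]
and \eqref{means} completes the proof.
\end{proof}

\subsection{The rigidity result}

\begin{theorem}[Rigidity of Stationarity] \label{thm:rigidity}
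Let $a>0$, and let $M$ be one of the following:
\begin{itemize}
\item[(a)] $\dR^2$ with a metric which is Euclidean outside a compact set;
\item[(b)] a closed oriented surface of genus at least one;
\item[(c)] a sphere with $K\ge-a^2$;
\item[(d)] a sphere whose only orientation-preserving isometry is the identity.
\end{itemize}
Then the following statements are equivalent.
\begin{itemize}
\item[(i)] Every $CSC$ path is stationary.
\item[(ii)] Every $CSC$ path, each of whose turns is less than a full turn, is
stationary.
\item[(iii)] $K$ is constant, or no circle has conjugate points.
\end{itemize}
In case (a), and whenever $M$ is closed with $a^2|M|+2\pi\chi(M)>0$, statement
(iii) holds only if $K$ is constant.  This applies to all the tori and spheres
above.
\end{theorem}
\begin{proof}
Statement (iii) implies (i) by Lemmas~\ref{lem:test}--\ref{lem:support} and
Remark~\ref{rem:test}.  Clearly (i) implies (ii).

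Assume (ii), which is (St), and suppose that some circle has conjugate points.
By Lemma~\ref{lem:common}, (O) holds.  It suffices to show that $k$ is constant
along each circle, for then $k=4\pi^2/T^2$ everywhere.  If $M$ is closed, this
follows from Lemma~\ref{lem:ovals}(a) and continuity once we know that
$\bar\mu\ge1$.

\smallskip
(a) Let the metric be Euclidean outside a compact subset of the open disc
$\Delta$ of radius $r$ about the origin.  Distant circles show that $T=2\pi/a$.
Remove from $SM$ the orbits which project to Euclidean circles centred at
distance greater than $r+1/a$ from the origin.  What remains is a compact
invariant set $\Omega$, which contains all states over $\Delta$.  By the
Gauss--Bonnet theorem, the integral of $K$ over $\Omega$ is zero.  So the mean of
$\mu$ over $\Omega$ is $T^2a^2/(4\pi^2)=1$.  By Lemma~\ref{lem:ovals}(a) and
continuity, $k$ is constant along every circle which meets $\Delta$.  It is
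constant along the others as well.

\smallskip
(b) The map $P=\varphi_T$ is isotopic to the identity, and
$\pi_1(SM)\to\pi_1(M)$ is onto.  Since $M$ is aspherical, the isometry $I$ of
Remark~\ref{rem:isometry} is homotopic to the identity.  It is also a conformal
automorphism.

If $M$ is a torus, write it conformally as a quotient of $\dR^2$ by a lattice.
Then $I$ is a translation.  So $P$ preserves the Euclidean angle
$\theta:SM\to\dR/2\pi\dZ$ of the velocity, and
$\int_0^T(F\theta)\circ\varphi_t\,dt=2\pi n$ for a constant integer $n$.  Now
$F\theta=a+X\theta$, and $X\theta$ is odd in the velocity.  Averaging gives
$aT=2\pi n$, so $n\ge1$.  By \eqref{means}, $\bar\mu=n^2\ge1$.

If the genus is at least two, then a conformal automorphism homotopic to the
identity is the identity.  So the flow is periodic.  Its least period is $T$,
because any period of the flow is a period of the developments.  Thus
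Lemma~\ref{lem:periodic} applies with $j=1$.  Since $|e|=|\chi(M)|$, we get
$\bar\mu=1$.

\smallskip
(c) Lemma~\ref{lem:product} gives $\bar\mu+\bar\nu\ge2\sqrt{\bar\mu\bar\nu}=2$.
On the other hand, $k\ge0$, so Lemma~\ref{lem:ovals}(b) gives $\mu+\nu\le2$
everywhere on $SM$.  By continuity, equality holds everywhere, and so $k$ is
constant along each circle.

\smallskip
(d) Here $I$ is the identity, and Lemma~\ref{lem:periodic} again applies with
$j=1$.  Since $\pi_1(SM)$ is finite, $|e|=\chi(N)\le2$.  Hence
$\bar\mu=2/|e|\ge1$.

\smallskip
For the last assertion, we show that conjugate points exist.  In case (a),
distant circles have them.  For closed $M$ we use an averaging argument in the
manner of~\cite{Hopf}.  Without conjugate points, Jacobi's criterion gives
$\int k(\varphi_tq)\,g(t)^2dt\le\int\dot g(t)^2dt$ for every $q$ and every smooth
$g$ with compact support.  Averaging over $q$ yields
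$\bar k\int g^2\le\int\dot g^2$ for all such $g$, so $\bar k\le0$.  By
\eqref{means}, this means that $a^2|M|+2\pi\chi(M)\le0$.
\end{proof}

\begin{corollary}[Failure Within One Turn] \label{cor:failure}
Let $M$ be a closed oriented surface, or $\dR^2$ with a metric which is Euclidean
outside a compact set.  Suppose that $K$ is not constant and $K>-a^2$.  Then
there is a nonempty open set of non-stationary $CSC$ paths whose turns are
shorter than $2\pi/\sqrt{a^2+\min K}$.  Here paths are parameterized by their
initial state and their three lengths.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:rigidity} applies, and in the closed case $\bar k>0$.  So
statement (ii) fails.  By Sturm's comparison theorem, an arc which is less than a
full turn is shorter than $2\pi/\sqrt{a^2+\min K}$.  That $w$ takes a negative
value is an open condition.
\end{proof}

\begin{corollary}[Circles of Equal Length] \label{cor:iso}
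Let $M$ be a closed oriented surface other than a torus.  Suppose that, for one
value of $a>0$, all curves of geodesic curvature $a$ are closed with the same
least period.  Then $K$ is constant.
\end{corollary}
\begin{proof}
The flow is a free circle action, so $N$ is a closed oriented surface.  A circle
bundle with Euler number $e$ over a surface of genus $p$ has first homology group
$\dZ^{2p}\oplus\dZ/e\dZ$.  Comparing the two fibrations of $SM$, we find
$\chi(N)=\chi(M)$ and $|e|=|\chi(M)|$.  Lemma~\ref{lem:periodic} now gives $j=1$
and $\bar\mu=1$.  By Lemma~\ref{lem:ovals}(a), $k=4\pi^2/T^2$ everywhere.
\end{proof}

\begin{remark} \rm
Corollary~\ref{cor:iso} is false for $a=0$, as Zoll's spheres show~\cite{Besse}.
The difference lies in the equation $\dot x=ay$ in \eqref{linear}.  For $a=0$, a
periodic flow makes $\dot c$ periodic.  For $a>0$, it makes $c$ itself periodic.
\end{remark}

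\section{Examples} \label{sec:examples}

\noindent{\bf Example 1 (A Low Hill)} \\[1mm]
Let $M$ be the graph of a smooth function with compact support, and suppose that
$K$ is not identically zero.  By Theorem~\ref{thm:rigidity}, non-stationary $CSC$
paths exist for every $a>0$.  Suppose further that $|K|\le a^2/100$.  Then
Theorem~\ref{thm:length} shows that all $CSC$ paths with turns of length at most
$5.99/a$ are stationary.  Corollary~\ref{cor:failure} shows that some with turns
shorter than $6.32/a$ are not.  The admissible length, which is infinite in the
plane, thus drops to about one full turn however low the hill is.

\medskip
\noindent{\bf Example 2 (An Ellipsoid)} \\[1mm]
On an ellipsoid $K>0$, so case (c) of Theorem~\ref{thm:rigidity} applies for
every $a>0$.  Unless the three axes are equal, there is no turning radius for
which all $CSC$ paths are stationary.  The property therefore holds for a
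spherical model of the Earth and fails for every oblate one.

\medskip
\noindent{\bf Example 3 (No Conjugate Points)} \\[1mm]
Let $M$ be closed and oriented, with nonconstant negative curvature.  If
$a^2\le-\max K$, then $k\le0$, so no circle has conjugate points and all $CSC$
paths are stationary.  Hence the second alternative in
Theorem~\ref{thm:rigidity}(iii) cannot be omitted.  On the same surface,
non-stationary $CSC$ paths exist as soon as $a^2>2\pi|\chi(M)|/|M|$.

\section{Conclusion and Further Work} \label{sec:conclusion}

The stationarity of planar $CSC$ paths extends to arbitrary surfaces for turns up
to the length \eqref{ell}, and distinct upper and lower bounds on $K$ cannot
guarantee more (Theorem~\ref{thm:length}).  On the surfaces listed in
Theorem~\ref{thm:rigidity}, its extension to a full turn forces constant
curvature or the absence of conjugate points.  On uneven ground, a $CSC$ path
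with long turns which is found by switching-time computation should therefore be
checked, and Lemma~\ref{lem:test} does this with one linear equation per turn.

One case among closed oriented surfaces is not settled here.  It is that of a
sphere which has a nontrivial orientation-preserving isometry and on which
$K<-a^2$ somewhere.  Lemmas~\ref{lem:common} and~\ref{lem:product} still apply to
it.  Our proofs show that a counterexample would need a nontrivial return
isometry $I$, as well as a circle with $\mu<1/2$.

Lemma~\ref{lem:common} holds on every complete surface, but our averaging
arguments need a compact invariant set.  It would be interesting to know whether
(O) implies constant curvature on every complete surface.

\end{document}
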